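\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{\bf Data-Based Resetting of Flat Systems with Bounded Lipschitz Drift:\\
Reproducing Arbitrary Trajectories on a Single Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

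\begin{document}
\maketitle

\begin{abstract}
The fundamental lemma of Willems et al.\ replaces all experiments on a controllable linear system by a single one. Its extension to flat nonlinear systems needs basis functions that span the nonlinearity exactly. In this paper, the approximation error need not be small or smooth, but only $K$-Lipschitz. We consider discrete-time single-input single-output flat systems of order $n$ with exactly measured state, a known and unconstrained input channel, and a bounded unknown drift. We show that one randomized experiment, whose expected length is quasi-polynomial in $n$ for fixed $K$, yields with high probability a feedback law that resets the system from every state. Afterwards, for a horizon and an accuracy fixed in advance, every trajectory can be reproduced on the same run in polynomially many further steps on average. This solves all simulation and output-matching problems of that horizon without identifying the drift. Finally, we show by examples that the exponent $K^2$ in our bound is optimal up to logarithmic factors for $K^2\leq n$, and that exponentially or almost exponentially many samples are needed without randomization, without a known input channel, or without state measurements.
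\end{abstract}

\section{Introduction}
An unknown system is much easier to study if it can be restarted from any chosen state. A physical plant, however, typically provides one uninterrupted run, and steering it to a chosen state seems to require the very model that is missing. For controllable linear systems, the \emph{fundamental lemma} \cite{Willems05} removes this difficulty. The windows of one persistently exciting trajectory span all trajectories, so that the outcome of any other experiment can be computed from it. This is the basis of data-based simulation and output matching \cite{Markovsky08}.

Alsalti, Berberich, Lopez, Allg\"ower and M\"uller \cite{Alsalti21} extended the lemma to single-input single-output (SISO) flat systems whose nonlinearity is a linear combination of known basis functions. They asked what can be guaranteed if this expansion is inexact. Error bounds for that case appeared in \cite{Alsalti23}. They contain a term proportional to the uniform approximation error, and they grow geometrically with the horizon if the Lipschitz constant exceeds one. Input design and identifiability for finitely many basis functions were studied in \cite{AlsaltiPE,Boulle26}. Other works assume a polynomial system \cite{Sasfi26} or a nonlinearity in a known reproducing kernel Hilbert space \cite{Hou26,Boffi22}, or use random smoothing to predict piecewise affine systems \cite{Block23}. Merely Lipschitz nonlinearities can be treated by nearest-neighbor feedback \cite{Xie00} or by nonparametric regression \cite{Ziemann22}. These methods rely on covering arguments whose cost is exponential in the system order $n$. The same cost arises if one adds basis functions until the uniform error is small.

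This paper makes three contributions. They concern SISO flat systems with measured state, known input channel and bounded drift (Assumption~\ref{as}), where the basis functions leave a $K$-Lipschitz error. In Section~III, we show that a \emph{reset} can be learned although the drift cannot. For fixed values of the other parameters, an experiment of expected length $\exp(O(K^2\ln^3n))$ yields a feedback law that brings every state close to the origin. In Section~IV, we deduce that after one such experiment, which does not depend on the later tasks, each simulation or output-matching problem costs only polynomially many further steps. Hence a single run can replace arbitrarily many experiments with free initial states, at an additive quasi-polynomial and a multiplicative polynomial cost. In Section~V, we prove the lower bounds stated in the abstract. Two of them show that no comparable result holds in the input-output setting of \cite{Alsalti21} or for input-dependent errors.

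Several ingredients come from other fields. Homing sequences replace resets in automata learning \cite{Rivest93}, and synchronization by a common random input is a known phenomenon \cite{Pikovsky01}. We also use regeneration \cite{Nummelin78}, the perceptron argument \cite{Freund99}, defensive forecasting \cite{Vovk05} and low-degree Hermite approximation \cite{Klivans08}. The telescoping sum in Lemma~\ref{lem:approx} is akin to a decomposition used for read-once branching programs \cite{Forbes18}.

\section{Preliminaries}
We write $z_{[l,j]}=(z_l,\dots,z_j)$ and $x_+=\max\{x,0\}$, and $\sat_A$ is the projection onto $[-A,A]$. Vector norms and Lipschitz constants are Euclidean unless indicated otherwise. Multi-index notation is standard, and $c,C>0$ denote absolute constants.

As in \cite{Alsalti21}, we consider a SISO flat system in its normal form
\begin{equation}
y_{k+n}=\Phi(u_k,\xi_k),\qquad \xi_k=y_{[k,k+n-1]}\in\R^n,\qquad u_k\in\R .
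\label{sys}
\end{equation}

\begin{assumption}\label{as}
The state $\xi_k$ is measured exactly at time $k$, and
\[
\Phi(u,\xi)=\Phi_0(u,\xi)+f(\xi),\qquad f(\xi)=a^\top\Psi(\xi)+\eta(\xi).
\]
The function $\Phi_0$ is known, bijective in $u$ and $B$-Lipschitz in $\xi$. The vector of basis functions $\Psi:\R^n\to\R^r$ is known and $1$-Lipschitz. The coefficients $a$ and the approximation error $\eta$ are unknown, with $\|a\|\leq B$, $\eta$ being $K$-Lipschitz, and $|f|\leq A$ on $\R^n$. The numbers $n$, $A>0$, $B\geq0$ and $K\geq1$ are known.
\end{assumption}

The case without any basis functions is included. With the synthetic input $v_k=\Phi_0(u_k,\xi_k)$, which can be chosen freely, \eqref{sys} becomes
\begin{equation}
y_{k+n}=v_k+f(\xi_k).
\label{sysv}
\end{equation}
Each step thus reveals one value of $f$. A \emph{strategy} chooses the input from the measurements made so far and from its own random numbers. It has no other way to affect the state.

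We recall some standard facts about Gaussian measures. For a function $g$, the symbol $\|g\|$ denotes the $L^2$ norm under the Gaussian measure in use.

\begin{theorem}[see \cite{Bakry14}]\label{thm:gauss}
Let $X\sim\mathcal N(0,\sigma^2I)$, let $g$ be $G$-Lipschitz with $\E g(X)=0$, and let $g=\sum_{k\geq1}g_k$ be its orthogonal expansion into Hermite components of degree $k$.
\begin{enumerate}
\item[(i)] $\E e^{\lambda g(X)}\leq e^{\lambda^2\sigma^2G^2/2}$ for all $\lambda\in\R$, and $\sum_k k\|g_k\|^2\leq\sigma^2G^2$.
\item[(ii)] If $X'=e^{-t}X+\sqrt{1-e^{-2t}}\,X''$ with an independent copy $X''$ of $X$, then $P_tg(X):=\E[g(X')\mid X]=\sum_ke^{-tk}g_k(X)$.
\item[(iii)] The orthonormal Hermite polynomials satisfy $\partial_jH_\beta=(\sqrt{\beta_j}/\sigma)H_{\beta-e_j}$, where $e_j$ is the $j$th unit vector.
\end{enumerate}
\end{theorem}

\section{Data-Based Resetting of Flat Nonlinear Systems}
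In this section, we construct the reset law. The experiment is divided into trials, all of which try to follow the \emph{same} random output pattern of geometrically decreasing amplitude. In Section~III.A, we show that near such a pattern a Lipschitz function behaves like a low-degree polynomial of the deviations, provided that these deviations are nearly uncorrelated with low-degree polynomials of their own past. In Section~III.B, we enforce this property by feedback and learn the polynomial.

\subsection{Approximation Along a Random Pattern}

\begin{lemma}\label{lem:approx}
Let $K\geq1$, $\ell\geq\max\{1,\ln n\}$ and
\begin{equation}
D=\lceil2^{13}K^2\ell^2\rceil,\qquad p=\binom{n+2D}{n}.
\label{Dp}
\end{equation}
Let $\cF_0\subset\dots\subset\cF_n$ be $\sigma$-algebras. Suppose that $X_j\sim\mathcal N(0,4n)$ is $\cF_j$-measurable and independent of $\cF_{j-1}$, that $\theta_j\in[-1,1]$ is $\cF_{j-1}$-measurable, and that
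\begin{equation}
\big|\E[\theta_j\theta^\alpha\mid X_1,\dots,X_{j-1}]\big|\leq\frac1{2np^2}
\label{calib}
\end{equation}
for all $j$ and all monomials $\theta^\alpha$ in $\theta_1,\dots,\theta_{j-1}$ of degree at most $2D$. Then, for every $2K$-Lipschitz $g:\R^n\to\R$, there exist functions $c_\alpha$, $|\alpha|\leq D$, such that $\E\sum_\alpha c_\alpha(X)^2\leq4^D$ and
\begin{equation}
\E\Big(\Big|g(X+\theta)-g(X)-\sum_{|\alpha|\leq D}c_\alpha(X)\theta^\alpha\Big|-\frac14\Big)_+\leq e^{-\ell}.
\label{approx}
\end{equation}
\end{lemma}

\begin{proof}
All Gaussian norms refer to the variance $4n$. Put $Y=X+\theta$. We may assume that $\E g(X)=0$.

\emph{Step 1 (change of measure).} For $|\vartheta|\leq1$, the density of $\mathcal N(\vartheta,4n)$ with respect to $\mathcal N(0,4n)$ has $L^2$ norm $e^{\vartheta^2/(8n)}\leq e^{1/(8n)}$. Given $\cF_{l-1}$, the variable $Y_l$ has the law $\mathcal N(\theta_l,4n)$. Applying the Cauchy--Schwarz inequality successively for $l=n,\dots,j+1$ gives
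\begin{equation}
\E\big[|Q(Y_{[j+1,n]})|\,\big|\,\cF_j\big]\leq e^{1/8}\|Q\|
\label{com}
\end{equation}
for every $\cF_j$-measurable random function $Q$ on $\R^{n-j}$.

\emph{Step 2 (smoothing).} Let $t=1/(2^{11}nK^2\ell)$ and let $X'$ be as in Theorem~\ref{thm:gauss}. The vector $(X-X')/2$ is independent of $X+X'$, and its coordinates have variance at most $2nt$. Given $X+X'$, the difference $g(X)-g(X')$ is an odd $4K$-Lipschitz function of this vector. Theorem~\ref{thm:gauss} and Jensen's inequality yield $\E e^{\lambda(g-P_tg)(X)}\leq e^{\lambda^2\nu/2}$ with $\nu=32nK^2t=1/(64\ell)$. Hence
\[
\big\|(|g-P_tg|-\tfrac14)_+\big\|^2\leq\int_0^\infty4s\,e^{-(s+1/4)^2/(2\nu)}\,ds\leq4\nu e^{-1/(32\nu)}\leq\frac{e^{-2\ell}}{16}.
\]
Define the polynomial $F=\sum_{k\leq\ell/t}e^{-tk}g_k$. Since $\sum_kk\|g_k\|^2\leq16nK^2$, we have $\|P_tg-F\|^2\leq e^{-2\ell}16nK^2t/\ell\leq e^{-2\ell}/128$. Together with \eqref{com}, this gives
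\begin{equation}
\E\big(|g(Y)-F(Y)|-\tfrac14\big)_+\leq e^{1/8}\big(\tfrac14+\tfrac1{11}\big)e^{-\ell}\leq\tfrac12e^{-\ell}.
\label{smooth}
\end{equation}
For a polynomial $q$ in $x_{j+1},\dots,x_n$ with complex coefficients, let
\[
\|q\|_j^2=\sum_\beta\frac{16^{|\beta|}}{\beta!}\|\partial^\beta q\|^2 .
\]
By Theorem~\ref{thm:gauss}(iii), the $H_\beta$ are orthogonal for $\|\cdot\|_0$, and $\|H_\beta\|_0^2=(1+4/n)^{|\beta|}$. Therefore $V_0:=\|F\|_0^2$ satisfies
\begin{equation}
\max\{V_0,\|g\|^2\}\leq16nK^2e^{4\ell/(nt)}\leq16nK^2e^D\leq\frac{4^De^{-2\ell}}{10n},
\label{V0}
\end{equation}
where we used $(4/e)^D\geq e^{3000K^2\ell^2}\geq160n^2K^2e^{2\ell}$. Set $c_0=F-g$ and $c_\alpha=\partial^\alpha F/\alpha!$ for $\alpha\neq0$. Then $\E\sum_\alpha c_\alpha(X)^2\leq\|g\|^2+V_0\leq4^D$. In view of \eqref{smooth}, it remains to show that
\begin{equation}
\E\Big|F(Y)-\sum_{|\alpha|\leq D}\frac{\partial^\alpha F(X)}{\alpha!}\theta^\alpha\Big|\leq\tfrac12e^{-\ell}.
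\label{taylor}
\end{equation}

\emph{Step 3 (shifting one coordinate).} Fix $j$ and write $\partial=\partial_j$. For a polynomial $q$ in $x_j,\dots,x_n$, let $|q|_*^2$ be the Gaussian average of $\|q(x_j,\cdot)\|_j^2$ over $x_j$, and let $\langle\cdot,\cdot\rangle$ be the associated inner product. Then $\|q\|_{j-1}^2=\sum_l16^l|\partial^lq|_*^2/l!$. Denote by $q_z=\sum_lz^l\partial^lq/l!$ the shift of $q$ by $z\in\mathbb C$ in $x_j$. We claim that, for $\lambda\in\mathbb C$ with $|\lambda|=2$ and $\vartheta\in[-1,1]$,
\begin{equation}
|q_{\lambda\vartheta}|_*^2\leq\big(1+\tfrac1n\big)\|q\|_{j-1}^2+2\vartheta\operatorname{Re}\langle\lambda\partial q,q\rangle .
\label{onestep}
\end{equation}
For $|z|\leq2$, the Cauchy--Schwarz inequality gives $|q_z|_*^2\leq e^{1/4}\|q\|_{j-1}^2$ and
\[
|\partial q_z|_*^2\leq\big(\|q\|_{j-1}^2-|q|_*^2\big)\sum_{l\geq0}\frac{4^l(l+1)}{16^{l+1}\,l!}\leq\tfrac18\big(\|q\|_{j-1}^2-|q|_*^2\big),
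\]
as the sum equals $5e^{1/4}/64$. The adjoint $\partial^*=-\partial+x_j/(4n)$ satisfies $|\partial^*q|_*^2=|\partial q|_*^2+|q|_*^2/(4n)$. Hence $|\langle\partial^2q,q\rangle|=|\langle\partial q,\partial^*q\rangle|\leq|\partial q|_*^2+|q|_*^2/(8n)$ for every $q$. It follows that
\[
\frac{d^2}{d\vartheta^2}|q_{\lambda\vartheta}|_*^2
=8|\partial q_{\lambda\vartheta}|_*^2+2\operatorname{Re}\langle\lambda^2\partial^2q_{\lambda\vartheta},q_{\lambda\vartheta}\rangle
\leq16|\partial q_{\lambda\vartheta}|_*^2+\tfrac1n|q_{\lambda\vartheta}|_*^2 .
\]
The right-hand side is at most $2(1+\frac1n)\|q\|_{j-1}^2-2|q|_*^2$, so Taylor's theorem at $\vartheta=0$ proves \eqref{onestep}.

\emph{Step 4 (shifting all coordinates).} Let $U_j(\lambda)$ be obtained from
\[
F(X_1+\lambda\theta_1,\dots,X_j+\lambda\theta_j,x_{j+1},\dots,x_n)
\]
by discarding all powers of $\lambda$ above $D$. Substituting $x_j=X_j+\lambda\theta_j$ into $U_{j-1}(\lambda)$ gives $U_j(\lambda)+\Delta_j(\lambda)$, where $\Delta_j$ contains only powers above $D$. With $\avg$ denoting the average over the circle $|\lambda|=2$, put
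\[
V_j=\avg\|U_j(\lambda)\|_j^2,\qquad Z_j=\avg\|\Delta_j(\lambda)\|_j^2 .
\]
Distinct powers of $\lambda$ are orthogonal on the circle. Moreover, $U_{j-1}$ and $\theta_j$ are $\cF_{j-1}$-measurable, whereas $X_j$ is independent of $\cF_{j-1}$. Thus \eqref{onestep} implies
\begin{equation}
\E[V_j+Z_j\mid\cF_{j-1}]\leq\big(1+\tfrac1n\big)V_{j-1}+2\theta_j\avg\operatorname{Re}\langle\lambda\partial U_{j-1}(\lambda),U_{j-1}(\lambda)\rangle .
\label{rec}
\end{equation}
Write $U_{j-1}(\lambda)=\sum_\alpha\lambda^{|\alpha|}\theta^\alpha F_\alpha$ with $F_\alpha=\partial^\alpha F(X_{[1,j-1]},\cdot)/\alpha!$. The sum runs over at most $p$ multi-indices, supported in $\{1,\dots,j-1\}$. Termwise comparison with the series defining $V_0$ shows that
\[
4^{|\alpha|}\E|F_\alpha|_*^2\leq V_0,\qquad4^{|\alpha|+1}\E|\partial F_\alpha|_*^2\leq V_0 .
\]
The $F_\alpha$ depend only on $X_{[1,j-1]}$. By \eqref{calib}, the expectation of the last term of \eqref{rec} is therefore at most
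\[
\frac1{np^2}\sum_{\alpha,\alpha'}2^{|\alpha|+|\alpha'|+1}\E\big[|\partial F_\alpha|_*|F_{\alpha'}|_*\big]\leq\frac{V_0}n .
\]
Consequently, $V_0+\E V_j+\sum_{i\leq j}\E Z_i$ grows by at most the factor $1+1/n$ per step. Its initial value is $2V_0$, so $\sum_j\E Z_j\leq(2e-1)V_0\leq5V_0$.

The sum in \eqref{taylor} equals $U_n(1)$, and telescoping gives $F(Y)-U_n(1)=\sum_j\Delta_j(1)(Y_{[j+1,n]})$. By the Cauchy--Schwarz inequality, $\|\Delta_j(1)\|^2\leq Z_j\sum_{k>D}4^{-k}=4^{-D}Z_j/3$. Using \eqref{com} and \eqref{V0}, we obtain
\[
\E|F(Y)-U_n(1)|\leq e^{1/8}\Big(\frac{5nV_0}{3\cdot4^D}\Big)^{1/2}\leq\frac{e^{1/8}}{\sqrt6}e^{-\ell}\leq\tfrac12e^{-\ell},
\]
which is \eqref{taylor}.
\end{proof}

Notice that $\theta$ may have length $\sqrt n$ and may depend on the past of $X$ in an arbitrary way. Nevertheless, one may take $D$ of order $K^2\ln^2n$.

\subsection{Learning a Reset from a Single Run}
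The following proposition is the main result of this paper.

\begin{proposition}\label{prop:reset}
Let Assumption~\ref{as} hold, let $\varrho\in(0,A]$ and $\delta\in(0,1/2]$, and define
\begin{equation}
T=n\Big(1+\Big\lceil\log_2\frac{10nA}{\varrho\delta}\Big\rceil\Big).
\label{T}
\end{equation}
There is a randomized experiment, using only the known quantities, whose expected length is at most
\begin{equation}
(1+B)^2\exp\big(CK^2\ln^3(T/\delta)\big)
\label{length}
\end{equation}
and which has the following property for every admissible $f$ and every initial state. With probability at least $1-\delta$, its data define a randomized feedback law which, each time it is used, steers the system from any state into $\{\|\xi\|\leq\varrho\}$ in an expected number of at most $4T$ steps.
\end{proposition}

\begin{proof}
Let $\ell=\ln(64T/\delta)$, let $D,p$ be given by \eqref{Dp}, and put
\[
M=\big\lceil800(1+B)^2n^2p^54^DT/\delta\big\rceil,\qquad h_s=2A\cdot2^{-\lfloor(s-1)/n\rfloor}.
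\]
Draw $X_1,\dots,X_T$ independently from $\mathcal N(0,4n)$, once and for all, and let $z_s=h_sX_s$. The experiment consists of $M$ trials, each preceded by a regeneration.

\emph{Regeneration.} Apply $n$ independent inputs $v$, uniform on $[-2nA,2nA]$. Repeat this until the state lies in $\mathcal J^n$, where $\mathcal J=[-(2n-1)A,(2n-1)A]$. Since $|f|\leq A$, each new output has conditional density exactly $1/(4nA)$ on $\mathcal J$. Hence each block succeeds with probability $(1-\frac1{2n})^n\geq\frac12$, and the resulting state is uniform on $\mathcal J^n$, independently of the past. The $M$ regenerated states are thus independent of each other and of the pattern. A regeneration takes at most $2n$ steps on average.

\emph{Trials.} Step $s=1,\dots,T$ of a trial starts in the state $\xi(s)=(y(s-n),\dots,y(s-1))$ and generates the output $y(s)$. It either aborts the trial or produces a deviation $\theta_s\in[-1,1]$ with
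\begin{equation}
y(s)=h_s(X_s+\theta_s).
\label{dev}
\end{equation}
We set $\theta_s=0$ for $s\leq0$, and also from an aborted step onwards. Let $m_s\in\R^p$ contain all monomials of degree at most $2D$ in $\theta_{[s-n,s-1]}$. For $s>n$, let
\[
\phi_s=\Big(m_s,\ \frac{\Psi(\xi(s))-\Psi(z_{[s-n,s-1]})}{2\sqrt n\,h_s}\Big).
\]
Because $h_{s-n}=2h_s$, every trial that reaches step $s>n$ satisfies
\begin{equation}
\|\xi(s)-z_{[s-n,s-1]}\|\leq2\sqrt n\,h_s,\qquad\|\phi_s\|^2\leq2p .
\label{near}
\end{equation}
Each step has a memory which is kept from trial to trial. It consists of an offset $b_s$, initially undefined, and vectors $w_s$ and $S_s$, initially zero. Step $s$ proceeds as follows.
\begin{enumerate}
\item If $s>n$ and $b_s$ is undefined, apply $v=0$, store $b_s=f(\xi(s))$ and abort.
\item Otherwise, let $\hat f=0$ if $s\leq n$ and $\hat f=\sat_A(b_s+h_sw_s^\top\phi_s)$ if $s>n$. With $\kappa=\frac12\sgn(S_s^\top m_s)$, apply
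\[
v=z_s-\hat f-h_s\kappa ,
\]
and compute $x=(f(\xi(s))-\hat f)/h_s$ from the new output.
\item If $|x|\leq\frac12$, set $\theta_s=x-\kappa$ and add $\theta_sm_s$ to $S_s$. If $|x|>\frac12$, add $\sgn(x)\phi_s/(8p)$ to $w_s$ and abort.
\end{enumerate}
By \eqref{sysv}, a step that is not aborted satisfies \eqref{dev}. No step $s\leq n$ is aborted, since then $h_s=2A$. A superscript $i$ will indicate the $i$th trial.

\emph{Hypotheses of Lemma~\ref{lem:approx}.} The variable $X_s$ enters step $s$ only through $v$, and it does not affect $\hat f$, $\kappa$, $x$ or the updates. By induction over $s$, and over $i$ for fixed $s$, every $\theta_s^i$ is therefore a function of the regenerated states and of $X_1,\dots,X_{s-1}$.

The choice of $\kappa$ ensures $\theta_sS_s^\top m_s\leq0$, so each update increases $\|S_s\|^2$ by at most $p$. At the end of the experiment we thus have, with certainty,
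\begin{equation}
\Big\|\frac1M\sum_{i=1}^M\theta_s^im_s^i\Big\|\leq\sqrt{p/M}\leq\frac1{2np^2},\qquad s=1,\dots,T.
\label{emp}
\end{equation}
Now fix $s>n$, and let $I$ be uniform on $\{1,\dots,M\}$ and independent of everything else. Write $X=X_{[s-n,s-1]}$ and $\theta^i=\theta^i_{[s-n,s-1]}$. Let $\cF_j$ be generated by $I$, all regenerated states and $X_1,\dots,X_{s-n-1+j}$. Then $X$ and $\theta^I$ have the required measurability and independence properties. Condition \eqref{calib} follows from \eqref{emp} by first averaging over $I$. The function
\[
g(x_1,\dots,x_n)=\eta(h_{s-n}x_1,\dots,h_{s-1}x_n)/h_s
\]
is $2K$-Lipschitz. Hence the residuals $\rho^i=g(X+\theta^i)-g(X)-\sum_\alpha c_\alpha(X)(\theta^i)^\alpha$ satisfy
\begin{equation}
\E\sum_{i=1}^M\big(|\rho^i|-\tfrac14\big)_+\leq Me^{-\ell}.
\label{res}
\end{equation}

\emph{Number of aborted trials.} Suppose that some trial reaches step $s$, so that $b_s$ gets defined. Let $w^*$ have the entries $c_\alpha(X)$ for the monomials of degree at most $D$, zero for the other monomials, and $2\sqrt n\,a$ for the basis functions. Add $(f(z_{[s-n,s-1]})-b_s)/h_s$ to its entry for the constant monomial. In every trial $i$ that reaches step $s$,
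\[
(f(\xi(s))-b_s)/h_s=w^{*\top}\phi_s+\rho^i .
\]
If no trial reaches step $s$, let $w^*=0$. By \eqref{near}, the added term has modulus at most $2\sqrt n(K+B)$. Therefore
\[
\E\|w^*\|^2\leq2\cdot4^D+8n(K+2B)^2\leq3(1+B)^24^D .
\]
Consider an update of $w_s$, and let $\mu=1/(8p)$. Since $|f|\leq A$, the unsaturated error $(w^*-w_s)^\top\phi_s+\rho^i$ has the sign of $x$ and modulus at least $|x|>\frac12$. The update thus changes $\|w_s-w^*\|^2$ by at most
\[
2\mu\big(|\rho^i|-\tfrac12\big)+2p\mu^2\leq2\mu\big(|\rho^i|-\tfrac14\big)_+-\mu/4 .
\]
Summation shows that there are at most $32p\|w^*\|^2+8\sum_i(|\rho^i|-\frac14)_+$ updates. We add the abort that defines $b_s$, use \eqref{res} and sum over $s$. The expected number of aborted trials is then at most
\begin{equation}
T\big(1+96p(1+B)^24^D+8Me^{-\ell}\big)\leq\delta M/4 .
\label{aborts}
\end{equation}

\emph{The reset law.} Store the pattern and the memory at the beginning of each trial. To reset the system, choose $i$ uniformly, regenerate, and run a trial with the $i$th stored memory and without updates. Repeat this until a trial is completed.

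Let $\pi_i$ be the probability that a trial with this pattern and the $i$th memory is aborted when started from a uniform state in $\mathcal J^n$. It is also the conditional probability, given the pattern and the earlier trials, that the $i$th trial of the experiment was aborted. By \eqref{aborts} and Markov's inequality, $\frac1M\sum_i\pi_i\leq\frac12$ with probability at least $1-\delta/2$. In that case, each attempt succeeds with probability at least $\frac12$ whatever the past, and a reset takes at most $2(2n+T)\leq4T$ steps on average.

With probability at least $1-\delta/2$ we also have $\|X_{[T-n+1,T]}\|\leq4n/\delta$. By \eqref{dev} and $h_T\leq\varrho\delta/(5n)$, every completed trial then ends in a state of norm at most $h_T(4n/\delta+\sqrt n)\leq\varrho$. Finally, the expected length of the experiment is at most $M(2n+T)$, and $p\leq(n+1)^{2D}\leq e^{2D\ell}$. This gives \eqref{length}.
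\end{proof}

The number $r$ of basis functions does not appear in \eqref{length}, and the bound $B$ on their coefficients enters only polynomially. The exponent is governed by the Lipschitz constant of what the basis functions fail to represent. Furthermore, the radius enters only through $\ln\ln(1/\varrho)$. An exponentially small radius is therefore still obtained at quasi-polynomial cost, which we exploit next.

\section{Data-Based Simulation and Control}
In this section, we use the reset law to reproduce arbitrary trajectories $\{\bar u_k\}_{k=0}^{L-n-1}$, $\{\bar y_k\}_{k=0}^{L-1}$ of \eqref{sys}. Following \cite{Markovsky08,Alsalti21}, a trajectory can be requested in two ways. In the \emph{simulation} problem, the initial state $\bar\xi_0$ and the input $\bar u$ are given. In the \emph{output-matching} problem, the reference $\bar y\in\R^L$ is given.

\begin{proposition}\label{prop:all}
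Let Assumption~\ref{as} hold, and let $L\geq n$, $\varepsilon\in(0,A]$, $\delta\in(0,1/2]$ and $\Lambda=1+2K+2B$. Perform the experiment of Proposition~\ref{prop:reset} once, with $\varrho=\varepsilon\Lambda^{-L}$, so that
\[
T\leq Cn\Big(L\ln\Lambda+\ln\frac{nA}{\varepsilon\delta}\Big).
\]
With probability at least $1-\delta$, the following holds for any number of subsequent, possibly adaptively chosen, simulation and output-matching problems of horizon $L$. For each problem, the run can be continued for an expected number of at most $5(L+1)T$ steps such that its last $L$ outputs differ from $\bar y$ by at most $\varepsilon$ in norm. For output matching, one also obtains each synthetic input $\bar v_k=\Phi_0(\bar u_k,\bar\xi_k)$ up to an error $\varepsilon$.
\end{proposition}

\begin{proof}
We work on the event of Proposition~\ref{prop:reset}. Let $\bar z_s=0$ for $s\leq0$ and $\bar z_s=\bar y_{s-1}$ for $1\leq s\leq L$. These values are given for $s\leq L'$, where $L'=L$ for output matching and $L'=n$ for simulation. We perform $L'+1$ rounds, each of which begins with a reset. In round $j\leq L'$, apply $v=\bar z_s-\tilde f_s$ at the steps $s<j$. Then apply $v=0$ and record $\tilde f_j=f(\xi(j))$. In the last round, apply $v=\bar z_s-\tilde f_s$ for $s\leq L'$ and $u=\bar u_{s-n-1}$ for $L'<s\leq L$.

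Let $E_s$ be the largest norm of $(y(l)-\bar z_l)_{l=1-n}^{s}$ over the last round and the rounds $j>s$. The resets give $E_0\leq\varrho$. For $s\leq L'$, the error $y(s)-\bar z_s=f(\xi(s))-\tilde f_s$ is a difference of values of $f$ at two states within $E_{s-1}$ of $\bar z_{[s-n,s-1]}$. Its modulus is therefore at most $2(K+B)E_{s-1}$. For $s>L'$, it is at most $(K+2B)E_{s-1}$ by Lipschitz continuity of $\Phi(u,\cdot)$. Hence $E_s\leq\Lambda E_{s-1}$ and $E_L\leq\varepsilon$.

For output matching, $\bar v_{s-n-1}=\bar z_s-f(\bar z_{[s-n,s-1]})$ differs from $\bar z_s-\tilde f_s$ by at most $(K+B)E_{s-1}\leq\varepsilon$. Since $L\leq T$, each round takes at most $5T$ steps on average.
\end{proof}

In particular, $f$ can be evaluated at any point. More generally, consider any method that uses $Q$ open-loop experiments of horizon $L$ with freely chosen initial states and that tolerates output errors of size $\varepsilon$. By Proposition~\ref{prop:all}, it can be carried out on a single run, using the experiment \eqref{length} and an expected number of at most $5Q(L+1)T$ further steps.

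\begin{remark}
In contrast to the linear case, each request needs further steps on the plant. This is unavoidable for data of subexponential length. The open balls of radius $A/K$ around the vertices of a cube of side $2A/K$ are disjoint, so fewer than $2^n$ samples of the system $f=0$ miss one of them. The same data are then produced by the two drifts $\pm(A-K\|\xi-\xi^*\|)_+$, where $\xi^*$ is the center of that ball.
\end{remark}

\begin{remark}
Propositions~\ref{prop:reset} and~\ref{prop:all} are statements about the order of growth. The constant in \eqref{Dp} is large, the regeneration uses inputs of size $2nA$, and the radius $\varrho$ in Proposition~\ref{prop:all} is exponentially small in $L$. We do not claim that the scheme is practical as it stands, or that it tolerates noise.
\end{remark}

\section{Examples and Lower Bounds}
In this section, we give four examples of systems that are hard to steer. We consider the simplest request, namely to come within $A/16$ of one prescribed state.

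\begin{proposition}\label{prop:lower}
Let $n$ exceed an absolute constant, let $\Phi_0(u,\xi)=u$ and $B=0$, and fix $\xi^*\in\R^n$. Suppose that a strategy achieves $\min_{k\leq N}\|\xi_k-\xi^*\|_\infty\leq A/16$ with probability at least $\frac12$, for every admissible system and every initial state.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as} with $K\geq192$, it holds that $N+1\geq2^{(q-2)/4}$, where $q=\min\{n,\lfloor(K/192)^2\rfloor\}$.
\item[(b)] If the strategy is deterministic, then $N\geq e^{cn}$, already for $K=1$.
\item[(c)] If $\eta$ may also depend on $u$, with $|\partial\eta/\partial u|\leq\frac12$, then $N\geq e^{cn}$, already for $K=1$.
\item[(d)] If only $y_0,\dots,y_k$ are measured up to time $k$, then $N\geq e^{cn/\ln n}$, already for $K=67$.
\end{enumerate}
\end{proposition}

The four parts are proved in Examples~\ref{ex:a}--\ref{ex:d}. Scaling $u$ and $y$ preserves Lipschitz constants, so we take $A=1$. The hypothesis remains true on average if the system and the initial state are drawn at random. Below, $\cG_t$ is generated by the random numbers of the strategy and by the random terms entering the outputs up to $y_t$.

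\begin{lemma}\label{lem:sep}
Let $1\leq m\leq q\leq n$ and $q'=\lfloor q/m\rfloor$. Suppose that $(y_t)$ is adapted to $(\cG_t)$ and that, for all $t\geq0$,
\begin{equation}
\Prob\big(|y_t-Z|\leq\tfrac1{16}\,\big|\,\cG_{t-m}\big)\leq\tfrac14
\label{anti}
\end{equation}
whenever $Z$ is a constant or one of $y_0,\dots,y_{t-1}$. Let $\zeta_k$ and $\zeta^*$ consist of the last $q$ entries of $\xi_k$ and $\xi^*$. With probability at least $1-(N+1)^22^{-q'/2}$, any two of $\zeta^*,\zeta_0,\dots,\zeta_N$ differ by more than $\frac1{16}$ in some entry and by more than $\sqrt{q'}/32$ in norm.
\end{lemma}

\begin{proof}
Fix a pair and consider $q'$ positions spaced $m$ apart. By \eqref{anti}, the entries agree up to $\frac1{16}$ on a given set of $l$ such positions with probability at most $4^{-l}$. They thus agree on at least $3q'/4$ positions with probability at most $2^{q'}4^{-3q'/4}=2^{-q'/2}$. Otherwise, both claims hold for this pair. There are at most $(N+1)^2$ pairs.
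\end{proof}

\begin{example}[large Lipschitz constant]\label{ex:a}
Take a Poisson point process on $\R^q$ which has on average three points in a ball of radius $R$. Let $d(\zeta)$ be the distance from $\zeta$ to the nearest point, and define
\begin{equation}
G(\zeta)=\exp\big(-3\min\{d(\zeta)/R,1\}^q\big)\in[0,1].
\label{poisson}
\end{equation}
This function is $(3q/R)$-Lipschitz. The value $G(\zeta)$ depends only on the points within distance $R$ of $\zeta$. It has the law of $W=\max\{U,e^{-3}\}$ with $U$ uniform on $[0,1]$, which lies in a given interval of length $\frac18$ with probability at most $\frac18+e^{-3}<\frac14$.

Let $R=\sqrt q/64$ and $f(\xi)=G(\zeta)$, where $\zeta$ consists of the last $q$ entries of $\xi$. The Lipschitz constant is at most $192\sqrt q\leq K$. Let $\xi_0$ be uniform on $[0,1]^n$. Given the points in the balls inspected so far, the process outside these balls is still Poisson. Hence, until some $\zeta_k$ comes within $2R$ of an earlier one, the run has the same law as the run in which the values of $f$ are replaced by independent copies of $W$. The latter satisfies \eqref{anti} with $m=1$. By Lemma~\ref{lem:sep}, the strategy succeeds with probability at most $(N+1)^22^{-q/2}$. This proves (a).
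\end{example}

\begin{example}[deterministic excitation]\label{ex:b}
Run a deterministic strategy from a uniform state in $[0,1]^n$, with independent copies of $W$ in place of the values of $f$. If $(N+1)^22^{-n/2}<1$, then some realization satisfies the conclusion of Lemma~\ref{lem:sep} with $q=n$ and $m=1$. On its states, the recorded values define a $(32/\sqrt n)$-Lipschitz function. By \cite{McShane34} and truncation, it extends to a function $f:\R^n\to[0,1]$ with the same constant. The strategy produces this very realization on the system $f$, and it fails. This proves (b).
\end{example}

\begin{example}[input-dependent error]\label{ex:c}
The following system writes a secret clock into its outputs whatever the input is, in the spirit of \cite{Costa83}. Let $\varphi_0,\dots,\varphi_{N+n-1}$ be independent and uniform on $[0,2\pi)$. For $0\leq i<N$, define
\[
\Gamma_i(\xi)=\frac1n\sum_{j=1}^n\cos\big(\xi^{(j)}/2-\varphi_{i+j-1}\big),
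\]
where $\xi^{(j)}$ is the $j$th entry of $\xi$. Let $\chi_1$ and $\chi_2$ rise linearly from $0$ to $1$ on $[0.06,0.12]$ and $[0.12,0.18]$, respectively, and be constant elsewhere. With an empty maximum equal to zero, put
\[
\omega_i=\Big(\chi_2(\Gamma_i)-\max_{i'>i}\chi_1(\Gamma_{i'})\Big)_+,\qquad
\eta(u,\xi)=\sum_i\omega_i(\xi)\sin(\varphi_{i+n}-u/2).
\]
If $\omega_{i'}>0$, then $\chi_1(\Gamma_{i'})=1$, so at most one $\omega_i$ is nonzero at any point. Each $\omega_i$ is $(17/\sqrt n)$-Lipschitz. Therefore $|\eta|\leq1$, $|\partial\eta/\partial u|\leq\frac12$, and $\eta$ is $(34/\sqrt n)$-Lipschitz in $\xi$.

Run the strategy on the auxiliary process $y_t=u_{t-n}+\sin(\varphi_t-u_{t-n}/2)$, with $u_j=0$ for $j<0$. This also defines $\xi_0$. Given $\cG_{t-1}$, the angle $\varphi_t-u_{t-n}/2$ is uniform. Hence \eqref{anti} holds with $m=1$, because $\arccos(7/8)/\pi<\frac14$. Moreover, $\cos(y_t/2-\varphi_t)$ has the conditional mean
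\[
\frac1{2\pi}\int_0^{2\pi}\cos\big(x-\tfrac12\sin x\big)\,dx=J_1(\tfrac12)>0.24,
\]
where $J_1$ is the Bessel function. For $t'>t$, the term $\cos(y_t/2-\varphi_{t'})$ has mean zero given $\cG_{t'-1}$. By the Azuma--Hoeffding inequality, $\Gamma_k(\xi_k)\geq0.18$ and $\Gamma_i(\xi_k)\leq0.06$ hold for all $k<N$ and $i>k$, except with probability $N^2e^{-0.0018n}$. In that case $\omega_k(\xi_k)=1$ for all $k<N$, so the auxiliary process is the true run. By Lemma~\ref{lem:sep}, the success probability is at most $N^2e^{-0.0018n}+(N+1)^22^{-n/2}$. This proves (c).
\end{example}

\begin{example}[output measurements only]\label{ex:d}
Here a small unknown term is amplified before the strategy can see it. Let $l=\lceil\log_2n\rceil$, $m=2l$, $q=n$, $R=\sqrt{\lfloor n/m\rfloor}/64$ and $\gamma=1/(64n)$. With $G$ from \eqref{poisson} and $\tau(x)=64\dist(x,\frac1{32}\mathbb Z)$, define
\[
f(\xi)=\tau(\xi^{(n)})+\gamma G(\xi)-\tfrac12 .
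\]
Then $|f|\leq1$ and $f$ is $67$-Lipschitz. As in Example~\ref{ex:a}, it suffices to verify \eqref{anti} for
\[
y_t=u_{t-n}-\tfrac12+\tau(y_{t-1})+\gamma W_t
\]
with independent copies $W_t$ of $W$. We generate $\xi_0$ by this recursion, starting from $y_{-m}=0$ and with $u_j=0$ for $j<0$. Note that $u_{t-n}$ is $\cG_{t-n}$-measurable.

We use the argument of \cite{Lasota73}. If $x$ has a density $\psi$ of total variation $\TV(\psi)$ on $\R$, then $\tau(x)$ has the density $\tilde\psi(y)=\frac1{64}\sum_{i\in\mathbb Z}\sum_\pm\psi(\frac i{32}\pm\frac y{64})$ on $[0,1]$. Comparing the sums with integrals gives $\tilde\psi\leq1+\TV(\psi)/32$. The variation inside $[0,1]$ is at most $\TV(\psi)/64$, so $\TV(\tilde\psi)\leq2+\TV(\psi)/8$.

Fix $j\geq0$. Condition on $\cG_{j-l}$, on all $W_i$ with $i>j-l+1$, and on the event $W_{j-l+1}>e^{-3}$. Since $2l\leq n$, this fixes all inputs that affect the outputs up to $y_{j+l}$. The density of $y_{j-l+1}$ has variation at most $135n$. For large $n$, the variation is at most $3$ after $l-2$ further steps. Thus $y_j$ has a density of at most $1.1$, supported on an interval of length one.

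If $Z$ is a constant or an output not later than $y_{t-l}$, we take $j=t$ and bound the probability in \eqref{anti} by $e^{-3}+1.1/8$. If $Z=y_j$ with $t-l<j<t$, then $y_t=\Theta(y_j)$, where $\Theta$ is a composition of shifted copies of $\tau$. It maps the uniform law on any interval of length $\frac1{32}$ to the uniform law on an interval of length one. Hence $|\Theta(x)-x|\leq\frac1{16}$ holds on at most a fraction $\frac18+\frac1{32}$ of each such interval, and the probability is at most $e^{-3}+1.1\cdot\frac5{32}<\frac14$. Lemma~\ref{lem:sep} now bounds the success probability by $(N+1)^22^{-\lfloor n/m\rfloor/2}$. This proves (d).
\end{example}

Let $N^*$ be the least $N$ for which the task of Proposition~\ref{prop:lower} can be solved under Assumption~\ref{as}. Part (a), Proposition~\ref{prop:all} with $L=n$ and $\delta=\frac14$, and Markov's inequality show that
\[
cK^2\leq\ln N^*\leq CK^2\ln^3n\qquad\text{for }C\leq K\leq\sqrt n .
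\]

\section{Conclusions}
In this paper, we studied SISO flat systems with exactly measured state, known input channel and bounded drift, for which the basis functions leave a Lipschitz approximation error. We have shown that one randomized experiment, of quasi-polynomial length for a fixed Lipschitz constant, provides a reset law. With this law, every trajectory of the chosen horizon can be reproduced to the chosen accuracy at polynomial cost. In the range considered above, the logarithm of the necessary experiment length is $K^2$ up to a factor of order $\ln^3n$. We have not closed this gap, and it remains open whether a length polynomial in $n$ suffices for every fixed $K$. Noisy measurements and multiple inputs are further topics for future research.

\end{document}
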